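\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\title{Fastest Clocks and Optimal Cascades of Vanishing Events\\in Linear Stieltjes Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We treat the clock of a controllable linear Stieltjes system with constant coefficients as an unknown. Given two states and a bound on the super-$g$-H\"older seminorm of exponent $\alpha>1$, we minimize the Stieltjes time of the transfer over all derivators. Whenever the transfer is feasible, a fastest clock exists and is purely atomic. For fixed endpoints, all fastest clocks have finitely many events, except for a set of regularity budgets of Hausdorff dimension at most $1/\alpha$. Exceptions occur in every system that is not fully actuated. For each such system and each budget, we construct a curve of initial states whose unique fastest event sequence to the origin is infinite. The ratio of its consecutive weights tends to the root in $(0,1)$ of $\alpha r^{\alpha+1}-(\alpha+1)r+1=0$, whatever the system. For the position--velocity benchmark started at rest, every fastest clock is finite, but the number of events is unbounded as the target varies.
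\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a system can change its state only at isolated events, and that a designer may decide how many events to use and what weight to give each one. If the trajectory must respect a regularity budget, which schedule completes a given transfer soonest? In particular, does the best schedule ever contain arbitrarily small events?

We study this question for the Stieltjes system $x_g'=Ax+Bu$ under the constraint $[x]_{\alpha,g}\le L$, where $\alpha>1$. By a theorem of \.Ilter, Duru and Koca \cite{IDK}, such a trajectory moves only at the atoms of the clock $g$, and an atom of weight $m$ carries a jump of size at most $Lm^\alpha$. Fern\'andez \cite{F} took a prescribed finite clock, sent one weight to zero, and determined the targets whose regularity cost remains bounded. He showed that a vanishing event imposes the condition $Ax\in\Ran B$ on the limiting state before it.

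Small events thus appear to be a poor choice for two reasons. They spend time $m$ to move the state by only $O(m^\alpha)$, and they restrict the states through which the trajectory can pass. One would expect an optimized clock to avoid them.

This expectation is correct for most budgets. Let $(A,B)$ be controllable and fix the endpoints. We show that the least Stieltjes time is attained whenever it is finite. We then show that the budgets admitting a fastest clock with infinitely many events form a set of Hausdorff dimension at most $1/\alpha$ (Theorem~\ref{thm:generic}).

The main result is that the expectation nevertheless fails in \emph{every} controllable system with $\rank B<n$, where $n$ is the state dimension. For every $\alpha>1$ and $L>0$, there is a curve of initial states, tending to the origin, from which the fastest transfer to the origin is unique and has infinitely many events (Theorem~\ref{thm:main}). Their weights satisfy
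\begin{equation}\label{eq:r}
 \frac{m_{j+1}}{m_j}\longrightarrow r,
 \qquad \alpha r^{\alpha+1}-(\alpha+1)r+1=0,\qquad 0<r<1.
\end{equation}
The ratio depends on $\alpha$ alone. For $\alpha=2$ it is $(\sqrt3-1)/2$. If $\rank B=n$, a fastest clock has at most one event, so the rank condition is exact.

A braking maneuver indicates the mechanism. Suppose that a double integrator goes from $(q_0,v_0)$ to the origin in time $s$, and let $t_j$ be the time remaining after event $j$. Summation by parts gives
\begin{equation}\label{eq:braking}
 q_0+sv_0=-\sum_jt_j\,\Delta v_j\le L\sum_jt_jm_j^\alpha .
\end{equation}
The power $m_j^\alpha$ favors large events. A last event, however, has $t_j=0$, so splitting it increases the right-hand side. The maximizing partition is an infinite geometric one. This observation ignores the part of the budget consumed by the drift, as well as any further state coordinates. The proof must restore both and then compare the resulting cascade with every other clock.

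The direction of the maneuver matters. For the double integrator started at rest, all fastest clocks are finite, for every target and budget (Theorem~\ref{thm:rest}). Even so, some targets at minimal time $T$ require a number of events at least proportional to $\log(1/T)$ as $T\downarrow0$ (Proposition~\ref{prop:log}).

Several earlier lines of work are relevant. Besides the atomic representation, \cite{IDK} bounds the number of jumps when the vector field stays away from zero. It also computes extremal terminal distances for affine equations with a prescribed total mass and number of jumps. A controlled velocity can tend to zero, so that counting argument is unavailable here. Sampling instants are optimized in \cite{BB,BD,CIB}, with a prescribed bound on their number; our problem has no such bound. Geometric accumulation of optimal switchings goes back to Fuller \cite{Fuller}. See \cite{Kupka,ZB} for the general theory, \cite{Wang} for state-constrained chains of integrators, and \cite{CO} for optimal Zeno executions of hybrid systems. From Zelikin and Borisov \cite{ZB} we borrow the strategy of continuing a self-similar extremal to an invariant manifold and then verifying its optimality. In the present problem the accumulating objects are atoms of the time measure, and the normalized jumps converge instead of alternating. We are not aware of earlier work on time optimization over derivators under this regularity constraint.

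Section~\ref{sec:framework} formulates the problem and proves existence. Section~\ref{sec:finite} estimates the effect of deleting small events, and Section~\ref{sec:cascade} constructs the optimal cascades. Section~\ref{sec:benchmark} treats the position--velocity benchmark. Section~\ref{sec:discussion} records what remains open.

\section{Stieltjes framework and fastest clocks}\label{sec:framework}

\subsection{Clocks as chains of events}

Throughout, $\alpha>1$, the norm on $\R^n$ is Euclidean, and $(A,B)$ is a constant real pair satisfying the Kalman rank condition. Put $U=\Ran B$. Let $P$ and $Q$ be the orthogonal projections onto $U$ and $U^\perp$, and put $G=QA$.

A \emph{clock} is a nondecreasing left-continuous function $g:[0,1]\to\R$, with measure $\mu_g([s,t))=g(t)-g(s)$. A controlled trajectory satisfies
\[
 x(t)=x_0+\int_{[0,t)}(Ax+Bu)\,d\mu_g,\qquad u\in L^2(\mu_g).
\]
Its cost $[x]_{\alpha,g}$ is the least $C\in[0,\infty]$ such that $\|x(t)-x(s)\|\le C|g(t)-g(s)|^\alpha$ whenever $g(t)\ne g(s)$. For $x_0,d\in\R^n$ and $L>0$, define
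\begin{equation}\label{eq:Theta}
 \Theta(x_0,d;L)=\inf\{g(1)-g(0):\ x(0)=x_0,\ x(1)=d,\ [x]_{\alpha,g}\le L\}.
\end{equation}
The infimum runs over clocks and controlled trajectories. A clock attaining it is called \emph{fastest}. We write $\Theta(L)$ when the endpoints are fixed. This function is nonincreasing. It is finite for large $L$, because any clock consisting of $n$ atoms makes a Kalman pair exactly controllable; see \cite[Theorem~2.1]{F}, where this earlier result is recalled.

We use \cite[Theorem~3.3]{IDK} in the following form. Let $m_\tau=\mu_g(\{\tau\})$. A trajectory has finite cost if and only if
\[
 x(t)=x(0)+\sum_{\tau<t,\ m_\tau>0}m_\tau^\alpha w_\tau
\]
for a bounded family $(w_\tau)$, and in that case $[x]_{\alpha,g}=\sup_\tau\|w_\tau\|$. Only the weights and the order of the atoms are therefore relevant.

\begin{definition}[Chain of events]
A \emph{chain} from $x_0$ consists of an at most countable linearly ordered set $J$, summable weights $m_j>0$, and a bounded family $w_j\in\R^n$ such that
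\begin{equation}\label{eq:event}
 m_j^{\alpha-1}Qw_j=Gx_j^-,\qquad
 x_j^-:=x_0+\sum_{i<j}m_i^\alpha w_i .
\end{equation}
We put $x_j^+=x_j^-+m_j^\alpha w_j$. The \emph{duration}, \emph{cost} and \emph{endpoint} of the chain are $\sum_jm_j$, $\sup_j\|w_j\|$ and $x_0+\sum_jm_j^\alpha w_j$.
\end{definition}

The atoms of a trajectory of finite cost form a chain with the same cost and endpoints, and with duration at most $g(1)-g(0)$. Conversely, given a chain of duration $T>0$, place an atom of weight $m_j$ at $T^{-1}\sum_{i<j}m_i$. By \eqref{eq:event}, there are bounded controls with $Bu_j=m_j^{\alpha-1}w_j-Ax_j^-$, and these realize the chain. Hence $\Theta$ is the infimum of the durations of chains from $x_0$ to $d$ of cost at most $L$. Fastest clocks are purely atomic and correspond to \emph{fastest chains}. Uniqueness will always refer to the chain.

\subsection{Existence}

\begin{proposition}[Compactness of chains]\label{prop:exist}
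Consider a sequence of chains from $x_0$, of cost at most $L$, whose durations converge to $T<\infty$. Along a subsequence, their endpoints converge to the endpoint of a chain from $x_0$ of cost at most $L$ and duration at most $T$. In particular, \eqref{eq:Theta} is attained whenever it is finite.
\end{proposition}

\begin{proof}
Label the events of the $k$th chain so that $m^{(k)}_1\ge m^{(k)}_2\ge\cdots$, adding dummy labels with $m=0$ and $w=0$ if necessary. Then $m_i^{(k)}\le C/i$. By diagonal extraction, we may assume that $m_i^{(k)}\to m_i$ and $w_i^{(k)}\to w_i$ for every $i$, and that the temporal order of each pair of labels is eventually constant. Keep the labels with $m_i>0$, in this limiting order.

The jumps are dominated by the summable sequence $L(C/i)^\alpha$. Thus the pre-event states and the endpoints converge, and \eqref{eq:event} passes to the limit. Fatou's lemma bounds the duration.
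\end{proof}

\section{Deleting small events: finiteness for most budgets}\label{sec:finite}

Deleting events of total weight $\eta$ saves time $\eta$ and changes the state by $O(\eta^\alpha)$. The change in cost may be much larger, since a state error is divided by $m_j^{\alpha-1}$ at each surviving event. We avoid this amplification by slightly enlarging the smallest survivors. The endpoint is then repaired by means of the following lemma.

\begin{lemma}[Finitely many correcting events]\label{lem:correct}
Suppose that $A$ is nilpotent, and let $(m_j)_{j\in J}$ be the weights of an infinite chain. Put $\Pi_j=\prod_{i>j}(I+m_iA)$. Then $\sum_{j\in J_0}\Pi_jU=\R^n$ for some finite $J_0\subset J$.
\end{lemma}

\begin{proof}
The products have commuting factors and converge absolutely. Telescoping finite subproducts and passing to the limit gives
\begin{equation}\label{eq:Pi}
 \Pi_j-\Pi_{j'}=\sum_{j<i\le j'}m_iA\Pi_i\qquad(j<j').
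\end{equation}
Let $p\ne0$. By the Kalman condition there is $z\in U$ such that $p\cdot A^lz\ne0$ for some $l$. Take the largest such $l$, and set $\phi_k(j)=p\cdot A^k\Pi_jz$. Then $\phi_l$ is a nonzero constant.

Suppose that $\phi_{k+1}$ has a fixed strict sign on an infinite order interval of $J$. By \eqref{eq:Pi}, $\phi_k$ is strictly monotone there, so it has a fixed strict sign on an infinite subinterval. Descending induction gives $\phi_0\not\equiv0$. The spaces $\Pi_jU$ therefore span $\R^n$, and finitely many of them suffice.
\end{proof}

\begin{proposition}[Deletion estimate]\label{prop:delete}
Consider an infinite chain of duration $T$ and cost at most $L$, and put $\eta(\delta)=\sum_{m_j<\delta}m_j$. There is $C>0$ such that, for all small $\delta>0$, some finite chain with the same endpoints has duration at most $T-\eta(\delta)/2$ and cost at most $L+C\eta(\delta)^\alpha$.
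\end{proposition}

\begin{proof}
Replacing $A$ by $A+BF$ does not change $G$, and hence does not change the chains. By pole placement \cite{Wonham}, we may assume that $A$ is nilpotent. Write
\[
 f_j:=m_j^{\alpha-1}w_j=Ax_j^-+z_j,\qquad z_j\in U.
\]
Put $\eta=\eta(\delta)$ and $E=\sum_{m_j<\delta}m_j^\alpha$. Then $\eta>0$, $\eta\to0$ as $\delta\downarrow0$, and
\begin{equation}\label{eq:E}
 E\le\delta^{\alpha-1}\eta,\qquad E\le\eta^\alpha.
\end{equation}

\emph{The new weights.} Let $\Gamma>0$ be a constant to be chosen below, and fix $\delta_0>0$ with $\Gamma\eta(\delta_0)\le1$. For $\delta<\delta_0$, set
\[
 \tilde m_j=
 \begin{cases}
 0,&m_j<\delta,\\
 m_j+\Gamma Em_j^{2-\alpha},&\delta\le m_j<\delta_0,\\
 m_j,&m_j\ge\delta_0.
 \end{cases}
\]
By \eqref{eq:E} and dominated convergence, the total added weight is at most
\[
 \Gamma\eta\sum_{m_j\ge\delta}m_j(\delta/m_j)^{\alpha-1}=o(\eta).
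\]
Thus $\tilde m\to m$ in $\ell^1$, and $\sum_j\tilde m_j\le T-\eta/2$ for small $\delta$. Since $\|f_j\|\le Lm_j^{\alpha-1}$, we also have
\begin{equation}\label{eq:forcing}
 \sum_j|\tilde m_j-m_j|\,\|f_j\|\le LE+\Gamma LE\,\eta(\delta_0)\le2LE.
\end{equation}

\emph{The endpoint.} For small $\delta$, the set $J_0$ of Lemma~\ref{lem:correct} survives. On the surviving events, run the system from $x_0$ with jumps $\tilde m_j\tilde f_j$, where
\[
 \tilde f_j=A\tilde x_j^-+z_j+\zeta_j,\qquad \zeta_j\in U,\qquad \zeta_j=0\ \text{ for }j\notin J_0.
\]
Subtracting the original equations gives
\[
 \tilde f_j-f_j=\zeta_j+A\sum_{i<j}\bigl[\tilde m_i(\tilde f_i-f_i)+(\tilde m_i-m_i)f_i\bigr],
\]
where the first term in the bracket is zero for deleted events. By \eqref{eq:forcing} and the discrete Gronwall inequality,
\[
 \max_j\|\tilde f_j-f_j\|\le e^{\|A\|T}\bigl(\max_j\|\zeta_j\|+2\|A\|LE\bigr).
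\]
For $\zeta=0$, the endpoint error is therefore at most $2LE(1+T\|A\|e^{\|A\|T})$.

The endpoint is affine in $\zeta$. As $\delta\downarrow0$, its linear part converges to the surjective map $\zeta\mapsto\sum_{j\in J_0}m_j\Pi_j\zeta_j$, which does not involve $\Gamma$ or $\delta_0$. For small $\delta$ we can thus choose $\zeta$ so that the endpoint is exact and
\begin{equation}\label{eq:newvelocity}
 \|\tilde f_j\|\le Lm_j^{\alpha-1}+C_0E,
\end{equation}
with $C_0>0$ independent of $\Gamma$, $\delta_0$ and $\delta$.

\emph{The cost.} Choose $\Gamma=2C_0/((\alpha-1)L)$. If $\delta\le m_j<\delta_0$, then $\Gamma Em_j^{1-\alpha}\le\Gamma\eta\to0$. For small $\delta$, it follows that
\[
 L\tilde m_j^{\alpha-1}\ge Lm_j^{\alpha-1}+\tfrac12(\alpha-1)L\Gamma E\ge\|\tilde f_j\|.
\]
These events have cost at most $L$. By \eqref{eq:newvelocity}, the other surviving events have cost at most $L+C_0\delta_0^{1-\alpha}E$. Now use $E\le\eta^\alpha$.
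\end{proof}

\begin{theorem}[Finiteness outside a small set of budgets]\label{thm:generic}
Fix $x_0,d\in\R^n$. The set of budgets $L>0$ for which some fastest clock from $x_0$ to $d$ has infinitely many events has Hausdorff dimension at most $1/\alpha$. In particular, it has Lebesgue measure zero.
\end{theorem}

\begin{proof}
At such a budget, Proposition~\ref{prop:delete} gives
\begin{equation}\label{eq:steep}
 \limsup_{h\downarrow0}\frac{\Theta(L)-\Theta(L+h)}{h^{1/\alpha}}>0.
\end{equation}
Fix $L_1$ with $\Theta(L_1)<\infty$ and an integer $k\ge1$. Let $Z$ be the set of $L>L_1$ for which this upper limit exceeds $1/k$. Given $\eps>0$, cover $Z$ by intervals $[L-h,L+h]\subset(L_1,\infty)$ with
\[
 h<\eps,\qquad h^{1/\alpha}\le k\bigl(\Theta(L)-\Theta(L+h)\bigr).
\]
The Vitali covering lemma gives a disjoint subfamily whose fivefold enlargements cover $Z$. Since $\Theta$ is nonincreasing and nonnegative, the radii of this subfamily satisfy $\sum_ih_i^{1/\alpha}\le k\Theta(L_1)$. Thus $Z$ has finite $1/\alpha$-dimensional Hausdorff measure. Countably many such sets cover all exceptional budgets, except possibly the least feasible one.
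\end{proof}

\section{Optimal cascades of vanishing events}\label{sec:cascade}

Every chain of duration $T$ and cost at most $L$ satisfies
\[
 \|d-x_0\|\le L\sum_jm_j^\alpha\le LT^\alpha,
\]
and the second inequality is strict if there are at least two events. If $U=\R^n$, equality can be attained, so a fastest chain has at most one event. We now turn to all the other systems.

\subsection{The ratio and the main theorem}

The function $\psi(\rho)=\alpha\rho^{\alpha+1}-(\alpha+1)\rho+1$ is strictly convex on $[0,1]$, with $\psi(0)=1$, $\psi(1)=0$ and $\psi'(1)>0$. It has a unique zero $r\in(0,1)$, and $\psi'(r)<0$. The equation for $r$ can be written as $\alpha r(1-r^\alpha)=1-r$, which implies
\begin{equation}\label{eq:ar}
 \alpha r^\alpha<\alpha r<1.
\end{equation}
It also gives the identities in the definitions
\begin{equation}\label{eq:constants}
 c_\alpha:=\frac{(1-r)^\alpha}{1-r^\alpha}=\alpha r(1-r)^{\alpha-1},
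 \qquad
 \kappa:=\frac{r(1-r)^\alpha}{1-r^{\alpha+1}}=\frac{c_\alpha}{\alpha+1}.
\end{equation}
The logarithmic derivative of $\rho(1-\rho)^\alpha/(1-\rho^{\alpha+1})$ equals $\psi(\rho)/[\rho(1-\rho)(1-\rho^{\alpha+1})]$. This quotient therefore has a unique, nondegenerate maximum at $r$. Consequently,
\begin{equation}\label{eq:D}
 D(\rho):=\kappa(1-\rho^{\alpha+1})-\rho(1-\rho)^\alpha
\end{equation}
satisfies $D(r)=0$ and $D''(r)>0$. Moreover, $D(\rho)/(1-\rho)$ extends continuously to $[0,1]$ and is positive except at $r$.

Assume that $U\ne\R^n$. By controllability, $U$ is not $A$-invariant. We may therefore fix $\pi\in U^\perp$ such that
\[
 b:=PG^\top\pi\quad\text{is a unit vector}.
\]
Note that $\pi\cdot Gb=1$.

\begin{theorem}[An optimal cascade in every underactuated system]\label{thm:main}
Let $(A,B)$ be controllable with $\rank B<n$, and let $\alpha>1$. There are $s_0>0$ and real-analytic functions $X:[0,s_0]\to\R^n$ and $R:[0,s_0]\to(0,1)$, with
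\[
 X(0)=c_\alpha b,\qquad R(0)=r,
\]
such that, for all $L>0$ and $0<s\le s_0$,
\[
 \Theta\bigl(Ls^\alpha X(s),0;L\bigr)=s.
\]
This transfer has exactly one fastest chain. Its events are ordered as $1,2,3,\ldots$, and their weights are
\begin{equation}\label{eq:cascade}
 m_j=s_j-s_{j+1},\qquad s_1=s,\qquad s_{j+1}=s_jR(s_j).
\end{equation}
In particular, $m_{j+1}/m_j\to r$, and every admissible clock with finitely many events is strictly slower.
\end{theorem}

The parameter $s$ is the time still needed to reach the origin. We first construct a curve of states and covectors that is invariant under one event of the cascade. We then use it to build a function that cannot decrease across any admissible event. By linearity, we take $L=1$ for the rest of the section.

\subsection{An invariant curve}

\begin{lemma}[Invariant curve of extremal events]\label{lem:curve}
There are real-analytic functions $X,Y,W$ with values in $\R^n$, and $\nu,R$ with values in $\R$, defined near $s=0$, with
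\begin{equation}\label{eq:base}
 (X,Y,W,\nu,R)(0)=(c_\alpha b,\ G^\top\pi,\ -b,\ r,\ r)
\end{equation}
and the following property. For small $s>0$, put
\[
 \bar x(s)=s^\alpha X(s),\quad p(s)=\pi+sY(s),\quad
 \sigma=sR,\quad\bar m=s-\sigma,\quad\lambda=p(\sigma)+s\nu W,
\]
where $R,\nu,W$ are evaluated at $s$. Then
\begin{gather}
 \bar x(\sigma)=\bar x(s)+\bar m^\alpha W,\qquad
 \bar m^{\alpha-1}QW=G\bar x(s),\qquad\|W\|=1,\label{eq:primal}\\
 P\lambda=0,\qquad p(s)-p(\sigma)=\bar mG^\top\lambda,\label{eq:adjoint}\\
 \alpha\bar m^{\alpha-1}s\nu=\lambda\cdot G\bar x(s).\label{eq:stationary}
\end{gather}
Furthermore,
\begin{equation}\label{eq:normal}
 p(s)\cdot\bar x'(s)=0.
\end{equation}
\end{lemma}

Here \eqref{eq:primal} describes an admissible event, \eqref{eq:adjoint} is its adjoint equation, and \eqref{eq:stationary} expresses stationarity with respect to its weight.

\begin{proof}
Write $X^*(s)=X(sR(s))$ and $Y^*(s)=Y(sR(s))$, so that $\lambda=\pi+s(RY^*+\nu W)$. After division by powers of $s$, equations \eqref{eq:primal}--\eqref{eq:stationary} become
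\begin{equation}\label{eq:scaled}
\begin{aligned}
 Y-RY^*-(1-R)G^\top\lambda&=0,&\qquad QW-s(1-R)^{1-\alpha}GX&=0,\\
 P(RY^*+\nu W)&=0,& W\cdot W-1&=0,\\
 X-R^\alpha X^*+(1-R)^\alpha W&=0,&\alpha(1-R)^{\alpha-1}\nu-\lambda\cdot GX&=0.
\end{aligned}
\end{equation}
These are $3n+2$ scalar equations in $3n+2$ unknown functions. By \eqref{eq:constants}, the constants \eqref{eq:base} solve them when the explicit occurrences of $s$ are set to zero.

Let $\mathcal A$ be the Banach algebra of real power series $f(z)=\sum_{k\ge0}f_kz^k$ with norm $\sum_k|f_k|<\infty$. The substitution map
\[
 (f,R)\longmapsto f(zR(z))=\sum_kf_kz^kR^k
\]
is continuously differentiable on $\mathcal A\times\{\|R\|<1\}$. Indeed, the series and its derivative converge uniformly when $f$ is bounded and $\|R\|\le r'<1$. Real powers of $R$ and $1-R$ are analytic in $\mathcal A$ near the constant $r$. Putting $s=\eps z$ thus turns \eqref{eq:scaled} into a $C^1$ equation in $\mathcal A^{3n+2}$ with parameter $\eps$.

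Linearize in the unknowns at $\eps=0$ and at the constant solution. The derivative acts on the coefficient of $z^k$ by a square matrix $M(r^k)$, where $M(\tau)$ is affine in $\tau$. We claim that $M(\tau)$ is invertible for all $\tau\in[0,1]$.

Let $(\delta X,\delta Y,\delta W,\delta\nu,\delta R)$ lie in its kernel. The first line of \eqref{eq:scaled} gives $(1-r\tau)\delta Y=0$ and $Q\delta W=0$. The second then gives
\[
 (\delta R-\delta\nu)b+r\,\delta W=0,\qquad b\cdot\delta W=0.
\]
Hence $\delta Y=\delta W=0$ and $\delta\nu=\delta R$. The third line reduces to
\begin{align*}
 (1-r^\alpha\tau)\,\delta X&=-\alpha(1-r)^{\alpha-1}(1-\alpha r^\alpha)\,\delta R\,b,\\
 \pi\cdot G\,\delta X&=\alpha(1-r)^{\alpha-2}(1-\alpha r)\,\delta R.
\end{align*}
By \eqref{eq:ar} and $\pi\cdot Gb=1$, these equations assign opposite signs to $\pi\cdot G\,\delta X$ unless $\delta R=0$. Thus $\delta R=0$ and $\delta X=0$, which proves the claim.

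By compactness, the matrices $M(r^k)^{-1}$ are uniformly bounded. The derivative is therefore an isomorphism of $\mathcal A^{3n+2}$, and the implicit function theorem gives a solution for small $\eps>0$. Its constant coefficients solve the finite-dimensional system at $s=0$. They equal \eqref{eq:base}, since that solution is isolated by the invertibility of $M(1)$. Returning to $s=\eps z$ gives the required functions.

It remains to prove \eqref{eq:normal}. Put $h(s)=p(s)\cdot\bar x'(s)$ and $V=\bar m^\alpha W$. Differentiation of \eqref{eq:primal} gives
\[
 \bar x'(\sigma)\sigma'=\bar x'(s)+V',\qquad
 QV'=\bar m'G\bar x(s)+\bar mG\bar x'(s),\qquad W\cdot W'=0.
\]
Using \eqref{eq:adjoint} and then \eqref{eq:stationary}, we obtain
\begin{align*}
 h(s)-h(\sigma)\sigma'
 &=\bar m\,\lambda\cdot G\bar x'(s)-p(\sigma)\cdot V'\\
 &=s\nu W\cdot V'-\bar m'\,\lambda\cdot G\bar x(s)\\
 &=\bar m'\bigl(\alpha\bar m^{\alpha-1}s\nu-\lambda\cdot G\bar x(s)\bigr)=0.
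\end{align*}
Near zero, $h$ is bounded, $0<\sigma<s$, and $|\sigma'|\le(1+r)/2$. Iteration gives $h=0$.
\end{proof}

\subsection{Comparison with an arbitrary event}

For a constant $\omega>0$, define
\[
 \Phi_s(x)=p(s)\cdot(x-\bar x(s))+\omega s^{1-\alpha}\|x-\bar x(s)\|^2
 \quad(s>0),\qquad\Phi_0(0)=0.
\]
The set $\{\Phi_s\le0\}$ is a ball with $\bar x(s)$ on its boundary. The quadratic term is needed because a competing event, whose weight differs from $\bar m$, does not satisfy the adjoint equation exactly.

\begin{proposition}[One-event inequality]\label{prop:barrier}
There are $\omega,s_0>0$ with the following property. Let $0\le t<s\le s_0$ and $m=s-t$. Suppose that
\[
 x^+=x+m^\alpha w,\qquad m^{\alpha-1}Qw=Gx,\qquad\|w\|\le1,
\]
and that $x^+=0$ if $t=0$. Then $\Phi_s(x)\le\Phi_t(x^+)$. Equality implies $x=\bar x(s)$, $t=sR(s)$ and $w=W(s)$.
\end{proposition}

\begin{proof}
The quantities $R,W,\nu,\sigma,\bar m,\lambda$ are evaluated at $s$. Positive constants $c,C$ are uniform for small $s$ and do not depend on $\omega$. Set $\bar x(0)=0$, $p(0)=\pi$, and
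\[
 \rho=t/s,\qquad y=x-\bar x(s),\qquad y^+=x^+-\bar x(t),\qquad
 \theta=\bigl(|\rho-R|^2+\|w-W\|^2\bigr)^{1/2}.
\]

\emph{Step 1: the adjoint defect.} For $\rho\in[0,1]$, with $t=\rho s$ and $m=(1-\rho)s$, define
\[
 \lambda_\rho=Q\bigl(p(t)+s\nu W\bigr),\qquad
 \xi_\rho=\lambda_\rho-p(t),\qquad
 e_\rho=p(s)-p(t)-mG^\top\lambda_\rho.
\]
At $\rho=R$, these equal $\lambda$, $s\nu W$ and $0$. Also $e_1=0$. All three are analytic in $(s,\rho)$. By \eqref{eq:base},
\begin{equation}\label{eq:expansions}
 \xi_\rho=-s\rho b+O(s^2),\qquad e_\rho=O(s^2),
\end{equation}
with remainders measured in $C^2[0,1]$ as functions of $\rho$. Since $e_\rho$ vanishes at $R$ and at $1$, the error formula for linear interpolation gives
\begin{equation}\label{eq:defect}
 \|e_\rho\|\le Cs^2(1-\rho)|\rho-R|\le Csm\theta.
\end{equation}
The event equations and $\lambda_\rho\in U^\perp$ imply
\begin{equation}\label{eq:duality}
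 p(s)\cdot x-p(t)\cdot x^+=e_\rho\cdot x+m^\alpha\xi_\rho\cdot w.
\end{equation}
With $K(s)=p(s)\cdot\bar x(s)$, this becomes
\begin{equation}\label{eq:linear}
 p(s)\cdot y-p(t)\cdot y^+=e_\rho\cdot y-\Psi(\rho,w),
\end{equation}
where
\[
 \Psi(\rho,w)=K(s)-K(t)-e_\rho\cdot\bar x(s)-m^\alpha\xi_\rho\cdot w.
\]

\emph{Step 2: the loss caused by a different event.} We claim that
\begin{equation}\label{eq:coercive}
 \Psi(\rho,w)\ge c_1ms^\alpha\theta^2\qquad(0\le\rho<1,\ \|w\|\le1)
\end{equation}
for some $c_1>0$. Substituting the definitions gives
\[
 \Psi(\rho,W)=p(t)\cdot\bigl(\bar x(s)+m^\alpha W-\bar x(t)\bigr)
 +\lambda_\rho\cdot\bigl(mG\bar x(s)-m^\alpha QW\bigr).
\]
Both brackets vanish at $t=\sigma$. The derivative with respect to $t$ at that point is
\[
 \alpha\bar m^{\alpha-1}s\nu-\lambda\cdot G\bar x(s)-p(\sigma)\cdot\bar x'(\sigma),
\]
which is zero by \eqref{eq:stationary} and \eqref{eq:normal}. The nonnegative function $\|\xi_\rho\|-\xi_\rho\cdot W$ is smooth near $R$ and vanishes at $R$, so its derivative vanishes there too. Hence
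\[
 F_s(\rho):=s^{-\alpha-1}\bigl[K(s)-K(t)-e_\rho\cdot\bar x(s)-m^\alpha\|\xi_\rho\|\bigr]
\]
satisfies $F_s(R)=F_s'(R)=0$.

Because $\pi\cdot X(0)=0$, we have $K(s)=s^{\alpha+1}k(s)$ with $k$ analytic. The identity $F_s(R)=0$ reads $K(s)-K(\sigma)=\bar m^\alpha s\nu$. Dividing by $s^{\alpha+1}$ and letting $s\downarrow0$ gives $k(0)=\kappa$. Now
\[
 F_s(\rho)=k(s)-\rho^{\alpha+1}k(\rho s)-s^{-1}e_\rho\cdot X(s)-(1-\rho)^\alpha\|\xi_\rho/s\|.
\]
The function $(k(s)-\kappa)-\rho^{\alpha+1}(k(\rho s)-\kappa)$ vanishes at $\rho=1$ and has derivative $O(s)$ in $\rho$. Together with \eqref{eq:expansions} and \eqref{eq:defect}, this yields
\[
 |F_s(\rho)-D(\rho)|\le Cs(1-\rho)\qquad(0\le\rho\le1).
\]
Fix a compact interval $I_0\subset(0,1)$, with $r$ in its interior, on which $D''>0$. By \eqref{eq:expansions}, $F_s\to D$ in $C^2(I_0)$. For small $s$, the properties of $D$ and the double zero at $R$ give
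\[
 F_s(\rho)\ge c|\rho-R|^2\quad(\rho\in I_0),\qquad
 F_s(\rho)\ge c(1-\rho)\quad(\rho\notin I_0).
\]
Finally,
\[
 \Psi(\rho,w)=s^{\alpha+1}F_s(\rho)+m^\alpha\bigl(\|\xi_\rho\|-\xi_\rho\cdot w\bigr).
\]
Outside $I_0$, this proves \eqref{eq:coercive}, since $\theta^2\le5$. On $I_0$, both $m$ and $\|\xi_\rho\|$ are comparable to $s$. The unit vector $\hat\xi=\xi_\rho/\|\xi_\rho\|$ satisfies
\[
 \|\hat\xi-W\|\le C|\rho-R|,\qquad 1-\hat\xi\cdot w\ge\tfrac12\|w-\hat\xi\|^2 .
\]
These inequalities prove \eqref{eq:coercive} on $I_0$ as well.

\emph{Step 3: the quadratic term.} We have
\[
 y^+-y=m^\alpha(w-W)+\bigl[m^\alpha W+\bar x(s)-\bar x(t)\bigr].
\]
As a function of $\rho$, the bracket is $Cs^\alpha$-Lipschitz and vanishes at $R$ and at $1$. These two points stay a fixed distance apart, so its norm is at most $Cs^\alpha(1-\rho)|\rho-R|$. Therefore
\begin{equation}\label{eq:deviation}
 \|y^+-y\|\le Cms^{\alpha-1}\theta.
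\end{equation}
Put $a=s^{\alpha-1}$ and $a_+=t^{\alpha-1}$. If $t=0$, then $y^+=0$, and we read $\|y^+\|^2/a_+$ as zero. The Cauchy--Schwarz inequality gives
\[
 \frac{2\|y\|^2}{a+a_+}\le\frac{\|y^+\|^2}{a_+}+\frac{2\|y-y^+\|^2}{a-a_+}.
\]
Moreover, with $\gamma=\min\{1,\alpha-1\}$,
\[
 \frac2{a+a_+}-\frac1a\ge\frac{a-a_+}{2a^2},\qquad a-a_+\ge\gamma ms^{\alpha-2}.
\]
Combining these facts with \eqref{eq:deviation} gives
\begin{equation}\label{eq:quadratic}
 \frac{\|y\|^2}{a}-\frac{\|y^+\|^2}{a_+}
 \le-\frac\gamma2ms^{-\alpha}\|y\|^2+C_2ms^\alpha\theta^2.
\end{equation}

\emph{Step 4: absorption of the defect.} By \eqref{eq:defect},
\[
 |e_\rho\cdot y|\le Csm\bigl(s^\alpha\theta^2+s^{-\alpha}\|y\|^2\bigr).
\]
Add $\omega$ times \eqref{eq:quadratic} to \eqref{eq:linear}, and use \eqref{eq:coercive}. The result is
\[
 \Phi_s(x)-\Phi_t(x^+)\le
 -(c_1-\omega C_2-Cs)\,ms^\alpha\theta^2
 -\Bigl(\frac{\omega\gamma}2-Cs\Bigr)ms^{-\alpha}\|y\|^2.
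\]
Choose $\omega=c_1/(2C_2)$, and then choose $s_0$ so small that both parentheses are positive. The inequality follows, and equality forces $\theta=0$ and $y=0$.
\end{proof}

\subsection{Global optimality}

A competing chain may have an arbitrary countable order, so the one-event inequality cannot simply be iterated. We sum it by interpolating the chain.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decrease $s_0$ so that $r/2\le R\le(1+r)/2$ on $[0,s_0]$, and fix $s\in(0,s_0]$. By \eqref{eq:primal}, the weights \eqref{eq:cascade} and the vectors $w_j=W(s_j)$ form a chain from $\bar x(s)$ to $0$ of cost $1$ and duration $s$.

Take any chain with the same endpoints, cost at most $1$, and duration at most $s$. If its duration is smaller, append one event with $w=0$ at the origin to make the duration exactly $s$. For this competing chain, write
\[
 s_j=\sum_{i\ge j}m_i,\qquad t_j=s_j-m_j.
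\]
The intervals $(t_j,s_j)$ are disjoint and cover $(0,s)$ up to a null set. Let $z:[0,s]\to\R^n$ be the Lipschitz function with $z(0)=0$ and derivative $-m_j^{\alpha-1}w_j$ on $(t_j,s_j)$. Then
\[
 z(s_j)=x_j^-,\qquad z(t_j)=x_j^+,\qquad z(s)=\bar x(s).
\]
The function $\tau\mapsto\Phi_\tau(z(\tau))$ is Lipschitz on $[s_j,s]$ and vanishes at $s$. Integrating its derivative over this interval, and then adding the term of event $j$, gives
\begin{equation}\label{eq:telescope}
 \sum_{i\le j}\bigl[\Phi_{t_i}(x_i^+)-\Phi_{s_i}(x_i^-)\bigr]=\Phi_{t_j}(x_j^+).
\end{equation}
Since $\|x_j^+\|\le\sum_{i>j}m_i^\alpha\le t_j^\alpha$, the right-hand side is $O(t_j^\alpha)$. Summability of the weights gives $\inf_jt_j=0$. All terms on the left are nonnegative by Proposition~\ref{prop:barrier}, so all of them vanish.

The equality statement now gives $t_j=s_jR(s_j)$ and $w_j=W(s_j)$ for every $j$. As $W\ne0$, no event was appended, and the duration was exactly $s$. Since $m_i\ge(1-r)s_i/2$, each event has finitely many predecessors. Since $t_j>0$, there is no last event. The order is therefore that of the positive integers, and the chain is \eqref{eq:cascade}. Finally,
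\[
 \frac{m_{j+1}}{m_j}=R(s_j)\,\frac{1-R(s_{j+1})}{1-R(s_j)}\longrightarrow r.\qedhere
\]
\end{proof}

\section{Position--velocity benchmark}\label{sec:benchmark}

We now take the double integrator used in \cite{F}:
\[
 x=(q,v),\qquad A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.
\]
For $L=1$, an event of weight $m$ with incoming velocity $v$ is admissible exactly when
\begin{equation}\label{eq:double}
 \Delta q=mv,\qquad m^2v^2+(\Delta v)^2\le m^{2\alpha}.
\end{equation}
In Theorem~\ref{thm:main}, choose $\pi=(1,0)$, so that $b=(0,1)$. From $X(0)=c_\alpha b$ and $k(0)=\kappa$, the curve of initial states is
\[
 \bar v(s)=c_\alpha s^\alpha(1+O(s)),\qquad
 \bar q(s)=-\frac{\alpha c_\alpha}{\alpha+1}s^{\alpha+1}(1+O(s)).
\]
For $\alpha=2$, one has $c_2=2\sqrt3-3$. A body on this curve reaches rest at the origin soonest by braking in infinitely many stages. Nothing of this kind happens when the body starts at rest.

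\begin{theorem}[Finiteness from rest]\label{thm:rest}
For the double integrator with $x_0=0$, every fastest clock has finitely many events, for all $d\in\R^2$, $L>0$ and $\alpha>1$.
\end{theorem}

\begin{proof}
\emph{Transfers between states at rest.} Suppose that both endpoint velocities are zero. Multiply all weights by $\ell\ge1$ and divide all velocities by $\ell$. The positions and endpoints are unchanged, and the cost is multiplied by at most $\ell^{-\alpha}$. Hence
\[
 \Theta(L)\le(1+h/L)^{1/\alpha}\Theta(L+h).
\]
This gives $\Theta(L)-\Theta(L+h)=O(h)$, which excludes \eqref{eq:steep}. Fastest chains between states at rest are therefore finite.

\emph{Reduction to an initial cascade.} Normalize $L=1$, and suppose that a fastest chain from $0$ is infinite. Every order interval of it is fastest between its own endpoints, since otherwise it could be replaced by a faster chain.

If there were an infinite sequence $j_1<j_2<\cdots$, then $|v_{j_k}^-|\le m_{j_k}^{\alpha-1}\to0$. The events preceding some $j_k$ would form an infinite fastest chain between states at rest, which is impossible. Thus every nonempty set of events has a last element. Starting from the last event and taking predecessors, we obtain a fastest subchain indexed by $\ldots,-2,-1,0$.

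Let $v_j$ be the velocity after event $j$. Then $|v_{j-1}|\le m_j^{\alpha-1}\to0$ as $j\to-\infty$. Write $w_j=(a_j,b_j)$ and $T_j=\sum_{i\le j}m_i$, with the sum taken within the subchain. Call $j$ a \emph{record} if $m_j\ge m_i$ for all $i<j$. There are arbitrarily early records, and at each of them
\begin{equation}\label{eq:record}
 |a_j|=m_j^{1-\alpha}|v_{j-1}|\le m_j^{1-\alpha}\sum_{i<j}m_i^\alpha\le T_j.
\end{equation}

\emph{Multipliers.} The events $-N,\ldots,0$ minimize $\sum m_j$, with fixed boundary velocities and fixed $\sum m_jv_{j-1}$, subject to \eqref{eq:double}. Apply the Fritz John conditions to the Lagrangian
\[
 H\sum m_j+\beta\sum m_jv_{j-1}
 +\tfrac12\sum\mu_j\bigl(m_j^2v_{j-1}^2+(v_j-v_{j-1})^2-m_j^{2\alpha}\bigr).
\]
Put $\nu_j=\mu_jm_j^\alpha\ge0$ and $\phi_j=\nu_jb_j$. Then $\nu_j=0$ unless $a_j^2+b_j^2=1$. Differentiation in the weights and in the interior velocities gives
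\begin{align}
 H&=m_j^{\alpha-1}\bigl(\nu_j(\alpha-a_j^2)-\beta a_j\bigr),\label{eq:FJ1}\\
 \phi_j-\phi_{j-1}&=m_j(\beta+\nu_ja_j).\label{eq:FJ2}
\end{align}
Because $a_j^2\le1<\alpha$, equation \eqref{eq:FJ1} determines each $\nu_j$ linearly from $(H,\beta)$. Thus $(H,\beta)\ne0$. Normalize this pair and take a convergent subsequence as $N\to\infty$. We obtain multipliers satisfying all these conditions for every $j\le0$, with $(H,\beta)\ne0$.

\emph{Boundedness of $\phi$.} Suppose that $\phi_i>|\beta|T_0$. If $v_i<0$, then $b_i>0$ gives $v_{i-1}<v_i$ and $a_i<0$. By \eqref{eq:FJ2}, $\phi_{i-1}\ge\phi_i-|\beta|m_i$. Backward induction keeps $\phi$ positive and gives $v_j\le v_i$ for all $j\le i$. This contradicts $v_j\to0$.

Hence $v_i\ge0$. Forward induction in \eqref{eq:FJ2} now keeps $v$ nonnegative and $\phi$ positive, and gives $\phi_0\ge\phi_i-|\beta|T_0$. Reversing the signs of $v,w,\phi,\beta$ preserves all the conditions. We conclude that $|\phi_i|\le|\phi_0|+|\beta|T_0$ for every $i$.

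\emph{The contradiction.} Along records tending to $-\infty$, \eqref{eq:record} gives $a_j\to0$. Thus $\nu_j=|\phi_j|/(1-a_j^2)^{1/2}$ is bounded along them, and \eqref{eq:FJ1} forces $H=0$. By symmetry and scaling we may take $\beta=1$, so that
\[
 \nu_j(\alpha-a_j^2)=a_j\qquad(j\le0).
\]
It follows that $a_j\ge0$ for every $j$, and that $\phi_j\to0$ along records. Summing \eqref{eq:FJ2} gives $\phi_j\ge T_j$. At each record, therefore,
\[
 (\alpha-a_j^2)T_j\le(\alpha-a_j^2)\nu_j=a_j\le T_j.
\]
Since $a_j\to0$ along records, this contradicts $\alpha>1$.
\end{proof}

The cascade still leaves a trace in transfers from rest. At a nonzero velocity, \eqref{eq:double} forbids arbitrarily small weights. For a short maneuver, however, that restriction takes effect only after many events.

\begin{proposition}[Logarithmically many events]\label{prop:log}
Consider the double integrator with $L=1$. For each $T>0$ there is a target $d_T$ with $\Theta(0,d_T;1)=T$ such that the least number $N_T$ of events in a fastest clock satisfies
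\[
 \liminf_{T\downarrow0}\frac{N_T}{\log(1/T)}\ge\frac1{(\alpha-1)\log(1/r)}.
\]
\end{proposition}

\begin{proof}
Among chains from $0$ of cost at most $1$ and duration at most $T$, choose one with the largest terminal position, and let $d_T$ be its endpoint. The maximum is positive, and it is attained by Proposition~\ref{prop:exist}. Multiplying the weights by $\ell>1$ while keeping the velocities preserves the inequality in \eqref{eq:double} and multiplies the position by $\ell$. Thus every maximizer has duration $T$, and $\Theta(0,d_T;1)=T$.

Take a fastest chain to $d_T$. It is a maximizer and, by Theorem~\ref{thm:rest}, has a finite number $N$ of events. Put $t_j=\sum_{i>j}m_i$ and $\rho_j=t_j/t_{j-1}$, so that $t_0=T$ and $t_N=0$. By \eqref{eq:D},
\[
 m_i^\alpha t_i=\kappa\bigl(t_{i-1}^{\alpha+1}-t_i^{\alpha+1}\bigr)-t_{i-1}^{\alpha+1}D(\rho_i).
\]
For $j<N$, the displacement after event $j$ is consequently
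\begin{equation}\label{eq:tail}
 v_jt_j+\sum_{i>j}(v_i-v_{i-1})t_i\le v_jt_j+\bigl(\kappa-D(\rho_{j+1})\bigr)t_j^{\alpha+1}.
\end{equation}

Fix $r'\in(0,r)$. Choose $\eps\in(0,1)$ and an integer $l\ge1$ such that
\[
 \kappa':=(1-\eps)\kappa\bigl(1-r^{l(\alpha+1)}\bigr)>\kappa-\min_{[0,r']}D.
\]
Replace the events after $j$ by events of weights $t_j(1-r)r^i$, $0\le i<l$, followed by one of weight $t_jr^l$. At each new event of weight $m$, increase the velocity by $(1-\eps)m^\alpha$. The new displacement is $v_jt_j+\kappa't_j^{\alpha+1}$.

All velocities are bounded in absolute value by $T^\alpha$. The replacement therefore satisfies \eqref{eq:double} if $T^\alpha\le\eps m^{\alpha-1}$ for each new weight. This holds when $t_j^{\alpha-1}\ge MT^\alpha$, where $M$ depends only on $\alpha,\eps,l$. For such $j$, maximality and \eqref{eq:tail} force $\rho_{j+1}>r'$.

Let $j\le N$ be the first index with $t_j^{\alpha-1}<MT^\alpha$. Then $T(r')^j\le t_j$, and hence
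\[
 N\ge j\ge\frac{\log(1/T)-\log M}{(\alpha-1)\log(1/r')}.
\]
Let $T\downarrow0$ and then $r'\uparrow r$.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

In \cite{F}, an event vanishes because its weight is sent to zero from outside the problem. The results above show that time optimality can produce vanishing events by itself. For a controllable constant-coefficient system and any $\alpha>1$, some transfer has an infinite fastest clock if and only if $\Ran B\ne\R^n$. For controllable pairs, this is also exactly the case in which the compatibility condition $Ax\in\Ran B$ is a proper restriction on the state.

The deletion estimate explains why such transfers are exceptional. Starting from an infinite chain, one can save time of order $\eta$ by raising the budget by only $O(\eta^\alpha)$. An infinite chain can therefore be optimal under a hard regularity budget, but it never minimizes the duration plus a positive multiple of the cost.

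Several questions are not settled here. We do not know whether the dimension bound $1/\alpha$ is sharp. Theorem~\ref{thm:main} exhibits cascades with ratio $r$ in every underactuated controllable system, but it does not classify all infinite fastest clocks. Theorem~\ref{thm:rest} excludes cascades from the origin only for the double integrator, and Proposition~\ref{prop:log} gives only a lower bound on the number of events. In particular, it remains open whether some other system has an infinite fastest clock starting from the origin.

\begin{thebibliography}{99}

\bibitem{BB} E. Bini and G. M. Buttazzo, The optimal sampling pattern for linear control systems, \emph{IEEE Trans. Automat. Control} 59 (2014), 78--90.

\bibitem{BD} L. Bourdin and G. Dhar, Continuity/constancy of the Hamiltonian function in a Pontryagin maximum principle for optimal sampled-data control problems with free sampling times, \emph{Math. Control Signals Systems} 31 (2019), 503--544.

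\bibitem{CO} W. Clark and M. Oprea, Optimality of Zeno executions in hybrid systems, arXiv:2210.01056 (2022).

\bibitem{CIB} L. J. Colombo, A. Ibeas and P. Balaguer, Asymptotically optimal sampling grids for bilinear control systems with application to open quantum systems, arXiv:2612.16753 (2026).

\bibitem{F} F. J. Fern\'andez, Vanishing events and regularity-conditioned reachability in linear Stieltjes systems, arXiv preprint, October 2026.

\bibitem{Fuller} A. T. Fuller, Relay control systems optimized for various performance criteria, in \emph{Proceedings of the First IFAC Congress} (Moscow, 1960), vol.~1, Butterworths, London, 1961, 510--519.

\bibitem{IDK} S. \.Ilter, H. Duru and S. Koca, Super-$g$-H\"older regularity in Stieltjes dynamics: atomic structure, exact extremal values, and recovery of the Stieltjes clock, arXiv:2609.21050 (2026).

\bibitem{Kupka} I. A. K. Kupka, The ubiquity of Fuller's phenomenon, in \emph{Nonlinear Controllability and Optimal Control}, Dekker, New York, 1990, 313--350.

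\bibitem{Wang} Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin and S. He, Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints, arXiv:2403.17675 (2024).

\bibitem{Wonham} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 2nd ed., Springer, New York, 1979.

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, Boston, 1994.

\end{thebibliography}

\end{document}
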